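\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\Og}{\mathrm{O}}
\newcommand{\Ug}{\mathrm{U}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Benign relaxations with constant overhead\\ for group synchronization on general graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group synchronization asks for elements $Z_1,\dots,Z_n$ of a compact group, given measurements of $Z_iZ_j^{-1}$ on the edges of a graph. McRae and Boumal proved that least squares over $\Og(r)$ loses its spurious local minima, on every connected graph, when each variable is relaxed to a Stiefel manifold with two more columns. That adds $2r$ dimensions per vertex. Their noise bounds need $3r$, and their unitary result needs about $r^2$.

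We show that the number of added dimensions need not grow with the group. For $\SO(r)$, five are enough: let three columns become complex, and double the other columns in the residual. For $\Og(r)$ we need nine, for $\Ug(r)$ two, and for $\SU(r)$ none. On every connected graph, all second-order critical points recover the signal from exact data, and they obey a graph-independent error bound under noise. Five and two are optimal among least-squares relaxations with such a bound. The column weights are essential: without them, more than $r/4$ dimensions are necessary for $\SO(r)$. Finally, every finite group, including every symmetric group, has a relaxation of dimension $43$ with the same guarantees.
\end{abstract}

\section{Introduction and results}

We study how much a least-squares synchronization problem must be enlarged before its landscape becomes benign on every measurement graph. Synchronization of rotations is a basic step in robot mapping \cite{Rosen,Dellaert}, synchronization of permutations is used to match images \cite{Pachauri}, and the associated gradient flows are higher-dimensional Kuramoto models \cite{MTG20}.

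Section~\ref{sec:setup} formulates the question and answers it for rotations. Section~\ref{sec:complex} treats unitary groups and Section~\ref{sec:finite} treats finite groups. Section~\ref{sec:osc} gives the consequence for oscillator networks. Section~\ref{sec:disc} compares dimensions and states the limits of the results.

\subsection{Problem setup and optimization landscape results}\label{sec:setup}

Throughout, $\ip AB=\operatorname{Re}\tr(A^*B)$, and $\norm{\cdot}$ is the corresponding norm. A \emph{closed} manifold is smooth, compact and without boundary.

Let $G$ be a compact Lie group, possibly finite, and let $Z_1,\dots,Z_n\in G$ be unknown. Measurements are indexed by a set $E$ of ordered pairs whose underlying graph is connected. They carry weights $w_{ij}>0$.

A \emph{relaxation} of $G$ is a closed submanifold $X$ of a Euclidean space on which $G$ acts by linear isometries, such that $X$ is invariant and the action on $X$ is free. Each orbit in $X$ is then a copy of $G$. The \emph{overhead} of $X$ is $\dim X-\dim G$, the number of dimensions added per vertex. The relaxed problem is
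\begin{equation}\label{eq:ls}
\min_{x\in X^n}\ \sum_{(i,j)\in E}w_{ij}\norm{x_i-R_{ij}x_j}^2,\qquad R_{ij}=Z_iZ_j^{-1}+\Delta_{ij}.
\end{equation}
The error $\Delta_{ij}$ is usually a matrix. We allow any smooth map from $X$ to the ambient space. We measure it by its $C^2$ norm in the induced metric, which for a matrix is at most a constant times the operator norm.

A \emph{second-order critical point} has zero Riemannian gradient and positive semidefinite Riemannian Hessian. Every local minimum is one. We use two properties of a relaxation.
\begin{itemize}
\item $X$ is \emph{benign} if, for every weighted connected graph and exact data, every second-order critical point of \eqref{eq:ls} has the form $x_i=Z_ix_0$ for some $x_0\in X$. Such a point determines all the $Z_iZ_j^{-1}$.
\item $X$ is \emph{robust} if there is a constant $C$ such that, for every weighted connected graph and all errors, every second-order critical point satisfies
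\begin{equation}\label{eq:robust}
\sum_{(i,j)\in E}w_{ij}\norm{Z_i^{-1}x_i-Z_j^{-1}x_j}^2\le C\sum_{(i,j)\in E}w_{ij}\norm{\Delta_{ij}}_{C^2}^2 .
\end{equation}
\end{itemize}
A robust relaxation is benign. No smallness of the errors is assumed in \eqref{eq:robust}, and $C$ depends on neither the graph nor $n$.

The standard relaxation of $\Og(r)$ or $\SO(r)$ is the Stiefel manifold $\St(r,p)=\{Y\in\R^{r\times p}:YY^\top=I_r\}$, which has overhead $r(p-r)$. McRae and Boumal \cite{MB} showed that it is benign exactly when $p\ge r+2$, and they proved error bounds for $p\ge r+3$. This settles the choice of $p$, but it leaves the choice of the manifold open.
\begin{itemize}
\item[\textbf{Q:}] \emph{What is the smallest overhead of a robust relaxation, and must it grow with the group?}
\end{itemize}

Let $r\ge3$. Write a matrix as $Y=[F,U]$, where $F$ consists of its first $r-3$ columns, and define
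\begin{align*}
X_{\SO}&=\{[F,U]\in\SU(r): F\text{ is real}\},\\
X_{\Og}&=\{[F,U]\in\St(r,r+3):F^\top F=I_{r-3}\}.
\end{align*}
Let $W$ be the diagonal matrix that multiplies the columns of $F$ by $2$ and those of $U$ by $1$. On $X_{\SO}W$ or $X_{\Og}W$, problem \eqref{eq:ls} minimizes the quadratic cost
\[
\sum_{(i,j)\in E}w_{ij}\norm{(Y_i-R_{ij}Y_j)W}^2 .
\]

\begin{theorem}\label{thm:real}
For every $r\ge3$, the manifold $X_{\SO}W$ is a robust relaxation of $\SO(r)$ with overhead $5$, and $X_{\Og}W$ is a robust relaxation of $\Og(r)$ with overhead $9$.
\end{theorem}

For $r=3$ we have $W=I$ and $X_{\SO}=\SU(3)$. Rotations of space can therefore be synchronized robustly, with the usual cost, on a manifold of dimension $8$. The Stiefel manifold $\St(3,6)$ has dimension $12$.

The value $5$ cannot be improved by any choice of manifold or embedding.

\begin{theorem}\label{thm:top}
A robust relaxation $X$ is connected and has $\pi_1(X)=\pi_2(X)=0$. Consequently its overhead is at least $5$ for $\SO(r)$ and $\Og(r)$ with $r\ge3$, and at least $2$ for $\Ug(r)$.
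\end{theorem}

Since $\pi_2(\St(r,r+2))\ne0$, the gap in \cite{MB} between the noiseless and the noisy thresholds has a topological counterpart. The proof of Theorem~\ref{thm:top} uses errors that are quadratic maps. They are affine on $X$ whenever $X$ lies in a sphere, as the relaxations in Theorem~\ref{thm:real} do.

Our next result shows that shrinking the feasible set is not enough. As long as the cost is the unweighted one, the overhead in \cite{MB} has the right order.

\begin{theorem}\label{thm:unweighted}
Let $r\ge2$ and $p\ge r$, and let $X\subset\St(r,p)$ be a closed submanifold that is invariant under left multiplication by $\SO(r)$. If its overhead is at most $r/4$, then $X$ is not benign. It already fails on the cycle of length five.
\end{theorem}

\subsection{The complex case}\label{sec:complex}

For $\Ug(r)$, McRae and Boumal proved that the complex Stiefel relaxation is benign when $2p\ge3r$, and they conjectured that $p=r+1$ suffices. We obtain $p=r+1$ by constraining and weighting the columns. Let
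\[
X_{\Ug}=\{Y\in\C^{r\times(r+1)}:YY^*=I_r,\ \text{the first $r-1$ columns have norm }1\}.
\]

\begin{theorem}\label{thm:complex}
For every $r\ge1$ there is a positive diagonal matrix $W$ such that $X_{\Ug}W$ is a robust relaxation of $\Ug(r)$ with overhead $2$. For $r\ge2$, the first $r-1$ columns of $\SU(r)$, suitably weighted, form a robust relaxation of $\SU(r)$ with overhead $0$.
\end{theorem}

Both values are optimal. The theorem does not decide the conjecture in \cite{MB}, which concerns the unweighted cost on the whole Stiefel manifold.

\subsection{Finite groups}\label{sec:finite}

Permutations of $k$ objects can be treated as elements of $\Og(k)$. The Stiefel relaxation then has dimension of order $k^2$. Any faithful linear representation of the symmetric group has dimension at least $k-1$, so one might expect some growth to be unavoidable. In fact the intrinsic dimension can stay bounded.

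\begin{theorem}\label{thm:finite}
Every finite group has a robust relaxation of dimension $43$.
\end{theorem}

We have not tried to reduce this number. The proof uses most of the extra dimensions as memory for a randomized procedure in which all vertices agree on a common group element. The procedure appears only in the analysis: the resulting problem is the fixed least-squares problem \eqref{eq:ls}.

\subsection{Implications for oscillator network synchronization}\label{sec:osc}

When $Z_i=I$ and the data are exact, the negative gradient flow of \eqref{eq:ls} is the Kuramoto model on $X$.

\begin{corollary}\label{cor:osc}
On each manifold in Theorems~\ref{thm:real} and~\ref{thm:complex}, and for every connected graph, this flow converges to a state with $x_1=\dots=x_n$ from almost every initial condition.
\end{corollary}

The deduction is the one used in \cite{MB}. The manifold and the cost are real analytic, so every trajectory converges to a critical point. Each unsynchronized critical point is a strict saddle, and the trajectories converging to strict saddles form a null set.

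\subsection{Discussion of the dimensions}\label{sec:disc}

Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Group & Stiefel relaxation \cite{MB} & This paper & Lower bound (robust)\\
\midrule
$\SO(r)$, $r\ge3$ & $2r$ exact, $3r$ noisy & $5$ & $5$\\
$\Og(r)$, $r\ge3$ & $2r$ exact, $3r$ noisy & $9$ & $5$\\
$\Ug(r)$ & $2r\lceil r/2\rceil$ exact & $2$ & $2$\\
$\SU(r)$, $r\ge 2$ & $2r\lceil r/2\rceil+1$ exact & $0$ & $0$\\
Permutations of $k$ objects & order $k^2$ & $43$ & --\\
\bottomrule
\end{tabular}
\caption{Overhead per vertex.}\label{tab}
\end{table}

The column weights act in the frame of the global ambiguity, which all vertices share. Suppose the measurements are group elements close to the exact ones. In the linearized problem, $W$ then enters only through one positive definite form on the Lie algebra, which is the same on every edge. The solution of the linearized problem does not depend on this form.

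Three limits should be kept in mind.
\begin{itemize}
\item With noise we prove the bound \eqref{eq:robust}. We do not prove that second-order critical points are exact global minimizers.
\item Theorem~\ref{thm:finite} is an existence result. Its ambient dimension and the constant in \eqref{eq:robust} depend on the group, and it does not give an efficient algorithm.
\item We do not cover all compact groups. Whether one constant bounds the overhead of all of them, including the projective unitary groups, remains open here.
\end{itemize}

\section{Related work}

\subsection{Rank relaxation for synchronization}

Low-rank factorization of semidefinite programs goes back to Burer and Monteiro \cite{BM}; see \cite{BVB} for guarantees with generic costs. The closest work to ours is \cite{MB}. We use its random tangent direction in Section~\ref{sec:stiefel}, and we apply it to the columns of the unknown rather than to its rows.

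Later results relate the required rank to the condition number of a dual certificate \cite{Ling23,REW,McRae,Ling26}. They keep the Stiefel manifold or the sphere, together with the unweighted cost. For $\Og(r)$, any such proper relaxation has overhead at least $r$. We know of no earlier relaxation of these families that is benign on all graphs and has bounded overhead.

\subsection{Oscillator synchronization literature}

Markdahl, Thunberg and Gon\c{c}alves established almost global synchronization on spheres of dimension at least two \cite{MTG18} and on a range of Stiefel manifolds \cite{MTG20}. Markdahl \cite{Markdahl} showed that a nontrivial fundamental group creates stable unsynchronized states on long cycles. Theorem~\ref{thm:top} extends that argument to two-dimensional grids.

Changing the coupling in order to remove local minima has been proposed for the circle \cite{SS} and for $\SO(3)$ \cite{TAV}. Those couplings depend on the network or on its size. Our costs depend only on the group.

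\subsection{Averaged second variation and stochastic flows}

Averaging second variations over a family of vector fields is a method of Lawson and Simons \cite{LS}. Howard and Wei \cite{HW} applied it to harmonic maps, and the infinitesimal form of our calculation on $\SU(3)$ belongs to that theory. Elworthy and Rosenberg \cite{ER} related such arguments to moment stability of stochastic flows and to the vanishing of homotopy groups.

Lemma~\ref{lem:morse} is a flow version of White's theorem on maps of small energy \cite{White}. Perturbing the exponent $2$, as in Section~\ref{sec:top}, is an idea of Sacks and Uhlenbeck \cite{SU}. The coalescing random maps in Section~\ref{sec:program} are familiar from exact sampling \cite{PW}.

\section{Key mathematical tools}

The letters $c$ and $C$ denote positive constants that may change between occurrences. They never depend on the graph.

\subsection{Common perturbations as certificates}

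A \emph{generator} on a closed manifold $X$ is an operator
\[
\cL=V_0+\tfrac12\sum_{k=1}^K V_k^2
\]
given by a list of smooth vector fields. It acts on functions on $X^n$ by applying the same field to every factor. Sums and positive multiples of generators are generators. At a second-order critical point of a function $f$ on $X^n$, we have $V_0f=0$ and $V_k^2f\ge0$. Hence $\cL f\ge0$ there.

We may also specify a generator through curves. Suppose $\gamma_k(t,x)$ is smooth and $\gamma_k(0,x)=x$. Then
\[
\cL f(x_1,\dots,x_n)=\tfrac12\sum_k\partial_t^2\big|_{t=0}\,f(\gamma_k(t,x_1),\dots,\gamma_k(t,x_n))
\]
is a generator. Indeed, replacing a curve by the flow line with the same initial velocity changes this expression only by a vector field. Our curves will be matrix exponentials whose exponent is linear in a standard Gaussian parameter. The Gaussian expectation is then a sum over an orthonormal basis.

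\begin{lemma}\label{lem:cert}
A relaxation $X$ is robust if some generator satisfies
\begin{equation}\label{eq:cert}
\cL\norm{x-y}^2\le-c\norm{x-y}^2\qquad\text{on }X\times X.
\end{equation}
\end{lemma}

\begin{proof}
The substitution $x_i\mapsto Z_ix_i$ is an isometry, and it preserves the norms of the errors. We may therefore assume $Z_i=I$.

Consider one edge. Put $z=x-y$ and $\epsilon=\norm\Delta_{C^2}$. The quantities $V_kz$ and $\cL z$ are differences of fixed smooth functions at $x$ and $y$, so they are $O(\norm z)$. The quantities $\Delta$, $V_k\Delta$ and $\cL\Delta$ are $O(\epsilon)$. Expanding the square gives
\[
\cL\norm{z-\Delta(y)}^2\le-c\norm z^2+C\epsilon\norm z+C\epsilon^2\le-\tfrac c2\norm z^2+C'\epsilon^2 .
\]
The weighted sum of the left sides over all edges is nonnegative at a second-order critical point. This yields \eqref{eq:robust}.
\end{proof}

\subsection{Passing from one fiber to all pairs}

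Suppose a smooth function $h$ on $X\times X$ vanishes on the diagonal together with its differential. Then so does $\cL h$, because common flows preserve the diagonal. For such a function, $|h|\le C\operatorname{dist}^2$ and $|dh|\le C\operatorname{dist}$.

\begin{lemma}\label{lem:fiber}
Let $(\pi,\sigma)$ embed $X$ in a product of Euclidean spaces, with $\pi$ a fiber bundle over a closed submanifold. Put $a=\frac12\norm{\pi(x)-\pi(y)}^2$ and $b=\frac12\norm{\sigma(x)-\sigma(y)}^2$. If $\cL b\le-cb$ whenever $a=0$, then $\cL b\le-\frac c2b+Ca$ on all of $X\times X$.
\end{lemma}

\begin{proof}
By compactness we may assume that $a$ is small. Choose $y'$ in the fiber of $x$ with $\operatorname{dist}(y,y')\le C\sqrt a$. The function $h=\cL b+cb$ satisfies $h(x,y')\le0$. Along a shortest path from $y'$ to $y$ we have $|dh|\le C\sqrt{a+b}$. Therefore $h(x,y)\le C\sqrt a\sqrt{a+b}\le\frac c2b+C'a$.
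\end{proof}

\subsection{The random direction on a Stiefel manifold}\label{sec:stiefel}

We recall the calculation of \cite{MB} in the form we need. Let $F\in\R^{m\times k}$ have orthonormal columns, and let $\Gamma\in\R^{m\times k}$ be standard Gaussian. Consider the curve $e^{t\Omega}F$ with
\begin{equation}\label{eq:omega}
\Omega=\Gamma F^\top-F\Gamma^\top .
\end{equation}
Primes refer to a second point, which is moved with the same $\Gamma$. The identities $\E\Gamma F^\top\Gamma=F$ and $\E\Gamma B\Gamma^\top=\tr(B)I_m$ give
\begin{equation}\label{eq:moments}
\E\Omega^2=-kI_m-(m-2)FF^\top,\qquad
\E\ip{\Omega F}{\Omega'F'}=(m-2)k+\ip F{F'}^2 .
\end{equation}
Thus $\cL\ip F{F'}=(m-2)k+\ip F{F'}^2-(m+k-2)\ip F{F'}$. In terms of $a=\frac12\norm{F-F'}^2=k-\ip F{F'}$, this reads
\begin{equation}\label{eq:stiefel}
\cL a=-(m-k-2)a-a^2 .
\end{equation}

For $k=1$ the same generator is $\frac12\sum_\gamma V_\gamma^2$, where $V_\gamma(y)=\gamma-\ip\gamma yy$ and $\gamma$ runs over an orthonormal basis. To see this, note that the velocities agree and that $\sum_\gamma V_\gamma^2y=-(m-1)y$. We call it the \emph{spherical generator}.

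\section{Proofs (real case)}

We prove Theorem~\ref{thm:real}. Put $k=r-3$. In both cases the map $[F,U]\mapsto F$ is a fiber bundle over the manifold of real orthonormal $k$-frames, whose dimension is $\dim\SO(r)-3$. The fiber is $\SU(3)$ for $X_{\SO}$ and $\St(3,6)$ for $X_{\Og}$. These have dimensions $8$ and $12$, which gives the stated overheads. The actions are free because $Y$ has full row rank.

In both cases $F^\top U=0$ and $\norm U^2=3$. Write
\[
a=\tfrac12\norm{F-F'}^2,\qquad b=\tfrac12\norm{U-U'}^2,\qquad\text{so that}\qquad \tfrac12\norm{(Y-Y')W}^2=4a+b .
\]

\subsection{Moving the frame}

Let $\cL_1$ come from the curves $e^{t\Omega}Y$, with $\Omega$ as in \eqref{eq:omega} and $m=r$. These curves stay in the manifold. By \eqref{eq:stiefel}, $\cL_1a=-a-a^2$.

Since $F^\top U=0$, we have $\Omega U=-F\Gamma^\top U$, and \eqref{eq:moments} gives $\E\Omega^2U=-kU$. Moreover,
\[
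\E\ip{\Omega U}{\Omega'U'}=\ip F{F'}\ip U{U'}=(k-a)(3-b).
\]
Hence $\cL_1\ip U{U'}=-a(3-b)$, so $\cL_1b=a(3-b)\le3a$. The weight $2$ is chosen to absorb this term:
\begin{equation}\label{eq:L1}
\cL_1(4a+b)\le-a .
\end{equation}

\subsection{Moving the remaining columns}

We now construct a generator $\cL_2$ that fixes $F$ and satisfies
\begin{equation}\label{eq:L2}
\cL_2b\le-b/3\qquad\text{whenever }F=F'.
\end{equation}

For $X_{\Og}$, use the curves $[F,Ue^{tA}]$ with $A=U^\top\Xi-\Xi^\top U$ and $\Xi\in\R^{r\times6}$ standard Gaussian. On one fiber, write $U=QV^\top$, where the columns of $Q$ are a fixed orthonormal basis of the complement of $F$. Then $V\in\R^{6\times3}$ moves as in Section~\ref{sec:stiefel}, with $\Gamma=\Xi^\top Q$. Equation \eqref{eq:stiefel} gives $\cL_2b=-b-b^2$.

For $X_{\SO}$, use the curves $[F,Ue^{tA}]$ with $A=\Pi(U^*\Xi)$. Here $\Pi$ is the orthogonal projection onto $\mathfrak{su}(3)$, and $\Xi\in\C^{r\times3}$ is standard Gaussian for the real inner product. An orthonormal basis $T_1,\dots,T_8$ of $\mathfrak{su}(3)$ satisfies
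\[
\sum_lT_lBT_l=\tfrac13B-\tr(B)I,\qquad\text{and in particular}\qquad \E A^2=-\tfrac83I .
\]

On one fiber, $U'=UM$ with $M\in\SU(3)$. Put $\tau=\tr M=3-b+is$. Since $UA$ is the projection of $\Xi$ onto the span of the $UT_l$,
\[
\cL_2\ip U{U'}=\sum_l\norm{\Pi(MT_l)}^2-\tfrac83(3-b).
\]
For any $3\times3$ matrix $N$,
\[
\norm{\Pi N}^2=\tfrac12\norm N^2-\tfrac12\operatorname{Re}\tr N^2-\tfrac13(\operatorname{Im}\tr N)^2 .
\]
The sum $\sum_l(\operatorname{Im}\tr MT_l)^2$ is the squared norm of the traceless Hermitian part of $M$. It equals $\frac12(3+\operatorname{Re}\tr M^2)-\frac13(3-b)^2$. Combining these facts,
\[
\sum_l\norm{\Pi(MT_l)}^2=\tfrac72+\tfrac12\operatorname{Re}\tau^2-\tfrac13\operatorname{Re}\tr M^2+\tfrac19(3-b)^2 .
\]
On $\SU(3)$ we have $\tr M^2=\tau^2-2\bar\tau$. Substitution gives
\begin{equation}\label{eq:su3}
\cL_2b=-\tfrac13b-\tfrac5{18}b^2+\tfrac16s^2 .
\end{equation}

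Write the eigenvalues of $M$ as $e^{i\theta_j}$ with $\theta_1+\theta_2+\theta_3=0$. Then $s=-4\prod_j\sin(\theta_j/2)$ and $b=2\sum_j\sin^2(\theta_j/2)$. It follows that
\[
|s|\le4|\sin(\theta_1/2)\sin(\theta_2/2)|\le b .
\]
Together with \eqref{eq:su3}, this proves \eqref{eq:L2}.

\subsection{Combining the two motions}

Lemma~\ref{lem:fiber} turns \eqref{eq:L2} into $\cL_2b\le-b/6+Ca$ for all pairs. Also $\cL_2a=0$. By \eqref{eq:L1},
\[
(\cL_1+\epsilon\cL_2)(4a+b)\le-(1-C\epsilon)a-\epsilon b/6 .
\]
For small $\epsilon>0$ this is \eqref{eq:cert}, and Lemma~\ref{lem:cert} completes the proof.\qed

\section{Extension of proofs to the complex case}

We prove Theorem~\ref{thm:complex}. For $Y\in X_{\Ug}$, let $y_1,\dots,y_{r-1}$ be the first columns, and let $y_r\in\C^{r\times2}$ be the remaining block. The matrix $Y^*Y$ is a projection whose first $r-1$ diagonal entries equal $1$. Hence $y_1,\dots,y_{r-1}$ are orthonormal and are orthogonal to the columns of $y_r$.

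Given $y_1,\dots,y_{j-1}$, the block $y_j$ ranges over the unit sphere of a real subspace. That subspace has dimension $2(r-j+1)$ for $j<r$ and dimension $4$ for $j=r$. Thus $X_{\Ug}$ is a tower of sphere bundles, all with fibers of dimension at least $3$. Its dimension is $r^2+2$, and $\Ug(r)$ acts freely on it.

Put $a_j=\frac12\norm{y_j-y_j'}^2$. Let $\gamma$ run over an orthonormal basis of the ambient space of $y_j$. For each $\gamma$, take the vector field that fixes $y_1,\dots,y_{j-1}$ and moves $y_j$ by the projection of $\gamma$ onto the tangent space of its sphere. Lift it smoothly to $X_{\Ug}$ in any way. These fields define a generator $\cL_j$.

When two points share their first $j-1$ blocks, \eqref{eq:stiefel} with $k=1$ gives $\cL_ja_j\le-a_j$. Apply Lemma~\ref{lem:fiber} to the manifold of the first $j$ blocks. We obtain
\[
\cL_ja_l=0\quad(l<j),\qquad
\cL_ja_j\le-\tfrac12a_j+C\sum_{l<j}a_l,\qquad
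\cL_ja_l\le C\sum_{i=1}^ra_i\quad(l>j).
\]
The last bound holds because $\cL_ja_l$ vanishes on the diagonal together with its differential.

We construct, by downward induction on $j$, positive combinations $\phi_j$ of $a_j,\dots,a_r$ and $\cM_j$ of $\cL_j,\dots,\cL_r$ such that
\begin{equation}\label{eq:tower}
\cM_j\phi_j\le-\sum_{l\ge j}a_l+C_j\sum_{l<j}a_l .
\end{equation}
Start with $\phi_r=2a_r$ and $\cM_r=\cL_r$. For the inductive step, put $\phi_j=\mu a_j+\phi_{j+1}$ and $\cM_j=\cL_j+\nu\cM_{j+1}$. Since $\cM_{j+1}a_j=0$,
\[
\cM_j\phi_j\le\big(-\tfrac\mu2+C+\nu C_{j+1}\big)a_j+(C-\nu)\sum_{l>j}a_l+C_j\sum_{l<j}a_l ,
\]
where $C$ does not depend on $\mu$ or $\nu$. Choosing first $\nu$ and then $\mu$ large gives \eqref{eq:tower}.

For $j=1$, inequality \eqref{eq:tower} is \eqref{eq:cert}, with the squared column weights given by the coefficients of $\phi_1$. This proves the claim for $\Ug(r)$. For $\SU(r)$, omit $y_r$ throughout. The group acts freely and transitively on the remaining frames.\qed

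\section{Proofs (finite groups)}

In this section $G$ is finite. We first find a stochastic flow that contracts tangent vectors, and then derive the embedding from the flow.

A generator defines a flow $\Phi_t$ through the Stratonovich equation $dx=V_0\,dt+\sum_kV_k\circ dB^k$. On a closed manifold, $\Phi_t$ is a random diffeomorphism. Its derivatives of each order have all moments, uniformly on bounded time intervals \cite{Kunita}. In this section $\norm{D\Phi}$ denotes the operator norm, and $|\cdot|$ is a $G$-invariant Riemannian norm. We use three terms.
\begin{itemize}
\item A generator is \emph{invariant} if every group element fixes $V_0$ and permutes $V_1,\dots,V_K$.
\item A generator is \emph{contracting} if $\E|D\Phi_Tv|^2\le\frac12|v|^2$ for some $T$ and all tangent vectors $v$. By the Markov property this is equivalent to exponential decay of the mean square, so it does not depend on the metric.
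\item A \emph{schedule} is a smooth family of generators $\cL_\tau$ whose fields vanish for $\tau$ outside a compact subset of $(0,1)$. Its \emph{map} is the flow from time $0$ to time $1$. After a smooth time change, running finitely many generators or isotopies in succession is a schedule.
\end{itemize}

\subsection{From a contracting flow to a least-squares cost}

\begin{lemma}\label{lem:embed}
Let $G$ act freely on a closed connected manifold $X$ that has an invariant contracting generator. Then some equivariant embedding of $X$ is a robust relaxation.
\end{lemma}

\begin{proof}
Take any equivariant embedding $\iota_0$ in an orthogonal representation. Put $\psi(x,y)=\norm{\iota_0(x)-\iota_0(y)}^2$ and $P_t\psi(x,y)=\E\psi(\Phi_tx,\Phi_ty)$. Integrating $D\Phi_t$ along a shortest geodesic gives $P_t\psi\le Ce^{-ct}\psi$. Fix $T$ with $P_T\psi\le\psi/2$. Then
\[
\phi=\int_0^TP_t\psi\,dt\qquad\text{satisfies}\qquad\cL\phi=P_T\psi-\psi\le-\psi/2 .
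\]

We have $\phi(x,y)=\norm{I(x)-I(y)}^2$, where $I(x)=\iota_0(\Phi_tx)$ is viewed as a square-integrable function of time and of the noise. By the moment bounds, $I$ is a smooth map into a separable Hilbert space. Let $\Pi_m$ be finite-rank orthogonal projections that increase to the identity. Since $X$ is compact, $\Pi_mI\to I$ in $C^3$.

Every smooth map $J$ satisfies $\big|\cL\norm{J(x)-J(y)}^2\big|\le C\norm J_{C^3}^2\,\psi$. Apply this to $J=I-\Pi_mI$. For large $m$ we get
\[
\cL\norm{\Pi_mI(x)-\Pi_mI(y)}^2\le-\psi/4 .
\]
Both $\cL$ and $\psi$ are invariant, so the same inequality holds for $x\mapsto\Pi_mI(gx)$, for every $g\in G$. The map
\[
x\mapsto\big((\Pi_mI(gx))_{g\in G},\ \epsilon\iota_0(x)\big)
\]
is an equivariant embedding. For small $\epsilon$ it satisfies \eqref{eq:cert}, and Lemma~\ref{lem:cert} applies.
\end{proof}

\subsection{Contraction without symmetry}

\begin{lemma}\label{lem:morse}
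Let $Y$ be a closed connected manifold with a Morse function that has one critical point $o$ of index $0$ and none of index $1$ or $2$. For every $\epsilon>0$ there is a schedule whose map $\Phi$ satisfies
\[
\E\big[\norm{D\Phi(x)}^2+\operatorname{dist}(\Phi(x),o)\big]\le\epsilon\qquad\text{for all }x .
\]
\end{lemma}

\begin{proof}
Put $\kappa=1/(2\dim Y)$ and $q=9/4$. Choose Morse charts $(u,s)$ in which the function is a constant plus $|s|^2-|u|^2$, and a metric that is Euclidean in these charts. Choose a vector field $V$ that equals $(u,-\kappa s)$ near the critical points and strictly decreases the function elsewhere. Let $\varphi_t$ be its flow, and let $O$ be a small ball around $o$.

Let $\lambda$ be the largest eigenvalue of the symmetric part of $\nabla V$. Along a trajectory,
\[
\norm{D\varphi_t}^q\le\det(D\varphi_t)\,\exp\int_0^t(q\lambda-\operatorname{div}V).
\]
Near a critical point of index at least $3$, the integrand is at most $\frac94-3+\frac12=-\frac14$. A trajectory spends a uniformly bounded time away from the critical points. A change of variables therefore gives
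\[
\int_{\{\varphi_t\notin O\}}\norm{D\varphi_t}^q\le Ce^{-t/4}.
\]
Inside $O$ the flow contracts at rate $\kappa$. Splitting $Y$ according to the integer part of the entrance time into $O$, we conclude that $\int_Y\norm{D\varphi_t}^q\to0$. Also $\varphi_t\to o$ almost everywhere.

Now run an elliptic generator for unit time, with map $\Psi$, and then apply $\varphi_t$. The density of $\Psi(x)$ is bounded uniformly in $x$. By H\"older's inequality,
\[
\E\norm{D(\varphi_t\circ\Psi)(x)}^2\le C\Big(\int_Y\norm{D\varphi_t}^q\Big)^{8/9}\big(\E\norm{D\Psi(x)}^{18}\big)^{1/9}.
\]
This tends to zero uniformly in $x$, and so does the expected distance to $o$.
\end{proof}

Under a free action of a nontrivial group, this schedule cannot be invariant, because it prefers the point $o$. We will instead use its translate by a random group element. The difficulty is to select that element with invariant noise and a bounded number of extra dimensions.

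\subsection{An invariant schedule in bounded dimension}\label{sec:program}

There is a closed $7$-manifold $M$ with $\pi_1(M)=\pi_2(M)=0$ on which $G$ acts freely. To construct it, take a finite $3$-complex with fundamental group $G$ and trivial $\pi_2$, and embed it in $\R^8$. The complex has codimension $5$, so the boundary of a smooth regular neighborhood has the same $\pi_1$ and $\pi_2$. Let $M$ be the universal cover of that boundary.

By Smale's theorem \cite{Smale}, a closed manifold of dimension at least $6$ with $\pi_1=\pi_2=0$ has a Morse function as in Lemma~\ref{lem:morse}. So that lemma applies to $M$.

\begin{lemma}\label{lem:program}
Let $G$ act on the first factor of $M\times S^{30}$. There is an invariant schedule on this manifold whose map satisfies $\E|D\Phi\,v|^2\le\frac12|v|^2$ for all $v$.
\end{lemma}

\begin{proof}
\emph{Charts and registers.} Triangulate $M/G$. For $j=0,\dots,7$, take the union of the open stars, in the barycentric subdivision, of the barycenters of the $j$-simplices. These eight sets cover $M/G$, and each is a disjoint union of contractible sets. On the preimage $U_j\subset M$ of the $j$th set there is therefore a locally constant map
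\[
\gamma_j:U_j\to G\qquad\text{with}\qquad\gamma_j(gx)=g\gamma_j(x).
\]
Choose an invariant partition of unity $t_j$ subordinate to the $U_j$. Choose invariant cutoffs $\chi_j$ supported in $U_j$ and equal to $1$ near the support of $t_j$. Fix an embedding $\iota:M\to\R^{14}$, which need not be equivariant.

We work in $M\times\R^{30}\subset M\times S^{30}$. The coordinates, or \emph{registers}, are $(y_j,z_j)\in\R^2$ for $j=0,\dots,7$ and $\rho\in\R^{14}$. For now all registers start at zero.

Choose disjoint compact intervals $I_h$, $h\in G$, with $0$ in the interior of the one indexed by the identity. Choose bump functions $\beta_h$ with disjoint supports and $\beta_h=1$ on $I_h$. When $\chi_j(x)=1$ and $y_j\in I_h$, we say that register $j$ \emph{points to} $\gamma_j(x)h$.

\emph{Step 1: making all pointers agree.} Fix $\delta>0$, and choose $T$ with $(1-(2|G|)^{-|G|})^T\le\delta$. We perform $T$ rounds, during which $x$ does not move.

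A round begins by running the following noise fields for unit time, with independent Brownian motions $B^g$:
\[
V_g=\sum_j\chi_j(x)\,\beta_{\gamma_j(x)^{-1}g}(y_j)\,\omega(z_j)\,\partial_{z_j},\qquad g\in G .
\]
Here $\omega$ is a cutoff equal to $1$ on $[-A-1,A+1]$. The group permutes these fields. Every register that points to $g$ receives the same increment $B^g_1$, provided $z_j$ stays in $[-A-1,A+1]$.

Take disjoint compact intervals $J_l$, $l\in G$, and a number $\epsilon\in(0,1)$. Call the round \emph{clean} if, for every $g$, we have $\sup_{t\le1}|B^g_t|\le A$ and $B^g_1+[-\epsilon,\epsilon]\subset J_{l(g)}$ for some $l(g)$. Choose $A$, $\epsilon$ and the $J_l$ so that
\begin{itemize}
\item a round is clean with probability at least $1-\delta/T$;
\item for each $l$, the event $B_1^g+[-\epsilon,\epsilon]\subset J_l$ has probability at least $1/(2|G|)$.
\end{itemize}
The round ends with a compactly supported isotopy of each plane $(y_j,z_j)$. It carries each rectangle $I_h\times J_l$ into $I_{hl}\times[-\epsilon,\epsilon]$. Such an isotopy exists because the rectangles are disjoint discs, which can be shrunk and moved separately.

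A clean round replaces every pointer $g$ by $g\,l(g)$. In each round, all these products equal the identity with probability at least $(2|G|)^{-|G|}$. Equal pointers stay equal in later clean rounds. So with probability at least $1-2\delta$, all pointers end at one element $g_*$, simultaneously for all $x$ and all $j$ with $\chi_j(x)=1$. Call this event \emph{success}.

Whether or not success occurs, $y_j$ is locally constant in $x$ near the support of $t_j$. Indeed, there its equations depend on $x$ only through $\gamma_j(x)$.

\emph{Step 2: recording the relative position.} Run for unit time the invariant field
\[
\dot\rho=\sum_jt_j(x)\sum_{h\in G}\beta_h(y_j)\,\iota\big((\gamma_j(x)h)^{-1}x\big).
\]
On success, $\rho=\iota(g_*^{-1}x)$. In every case, the local constancy of the $y_j$ bounds the derivative of $\rho$ in $x$ by a constant that does not depend on $\delta$.

\emph{Step 3: contracting.} The submanifolds
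\[
M_g=\{(x,\iota(g^{-1}x)):x\in M\}\subset M\times\R^{14}
\]
are disjoint, and $G$ permutes them. By Lemma~\ref{lem:morse}, choose a schedule on $M$ whose map $\Psi$ satisfies $\E\norm{D\Psi}^2\le1/8$. Transfer it to the submanifold indexed by the identity, and extend its fields to a small neighborhood of that submanifold. Add all translates of the resulting generator. This gives an invariant schedule in the variables $(x,\rho)$ that does not depend on $\delta$. Run it with fresh noise.

On success, the final point of $M$ is $g_*\Psi(g_*^{-1}x)$, for a copy of $\Psi$ independent of Step 1. Otherwise, the mean square of its derivative in $x$ is at most a constant $C_0$ independent of $\delta$. The overall mean square is thus at most $1/8+2\delta C_0$. Choose $\delta$ so that this is at most $1/4$.

All states reachable from $M\times\{0\}$ lie in a bounded set. Multiply all fields by a cutoff in the registers that equals $1$ near this set. They then extend smoothly to $M\times S^{30}$.

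\emph{Step 4: clearing the registers.} Lemma~\ref{lem:morse} applies to $S^{30}$ with $o=0$. Run the corresponding schedule on this factor before Step 1 and again after Step 3.

The mean square of the derivative of Steps 1--3 is a quadratic form that depends smoothly on the starting point. As the tolerance in Lemma~\ref{lem:morse} tends to zero, the first clearing therefore reduces us to registers equal to zero and tangent vectors along $M$. The second clearing makes the register component of the output derivative tend to zero in mean square. The bound for the whole schedule tends to at most $1/4$, so it is below $1/2$ for a small tolerance.
\end{proof}

\subsection{Removing the dependence on time}

Lemma~\ref{lem:embed} needs an autonomous generator, so the state must contain a clock. The clock must itself be contracting, which rules out uniform rotation on a circle.

We use the following observation about triangular systems. Suppose a generator on $D\times Y$ induces a contracting generator on $D$, and suppose vectors tangent to $Y$ decay exponentially in mean square. Then the whole generator is contracting. Indeed, for large $T$ the components of a tangent vector satisfy
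\[
\E|v_D(T)|^2\le\tfrac14|v_D|^2,\qquad \E|v_Y(T)|^2\le\tfrac14|v_Y|^2+C|v_D|^2 ,
\]
so the squared norm $4C|v_D|^2+|v_Y|^2$ is at least halved in mean.

\begin{lemma}\label{lem:clock}
Suppose a closed $G$-manifold $Y$ has an invariant schedule $\cL_\tau$ whose map satisfies $\E|D\Phi\,v|^2\le\frac12|v|^2$. Then $S^3\times S^3\times Y$, with trivial action on the spheres, has an invariant contracting generator.
\end{lemma}

\begin{proof}
\emph{The clock.} Write $(\xi,\zeta)\in S^3\times S^3$, and let $h$ be the height function on $S^3$. Let $\mathcal S$ be the spherical generator. Its one-point motion is Brownian motion. By \eqref{eq:stiefel}, it multiplies the mean square of a tangent vector by $e^{-t}$.

Choose a smooth function $\alpha(\xi)$ that is zero for $h(\xi)\ge-1/2$ and positive elsewhere. For $\beta>0$, consider
\[
\mathcal D=\mathcal S_\xi+\alpha(\xi)^2\mathcal S_\zeta+\beta\nabla h(\zeta).
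\]
The mean square of a vector tangent to the second sphere is multiplied by at most $e^{2\beta t}\E\exp(-\int_0^t\alpha(\xi)^2)$. This decays exponentially, uniformly in the starting point, when $\beta$ is small. Fix such a $\beta<1/10$. By the observation above, $\mathcal D$ is contracting.

For small $\eta>0$, choose a smooth $\kappa(\xi)\in[0,1]$ that is $0$ for $h(\xi)\le1/2-\eta$ and $1$ for $h(\xi)\ge1/2$. Our generator is
\[
\mathcal D+\kappa(\xi)^2\,\frac{\beta|\nabla h(\zeta)|^2}{\eta}\,\cL_{h(\zeta)/\eta},
\]
where the last operator acts on $Y$ with independent noise. Its fields are smooth, and it is invariant. It remains to prove decay for vectors tangent to $Y$.

\emph{Sessions.} A \emph{session} starts when $h(\xi)\ge0$ and ends when $h(\xi)$ next reaches $-1/2$. The point of $Y$ moves only during sessions. Within a session, $\zeta$ follows its drift. Thus $\tau=h(\zeta)/\eta$ crosses $[0,1]$ at most once, and $Y$ is driven by $\kappa^2\cL_\tau\,d\tau$.

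Condition on the path of $(\xi,\zeta)$. Session $j$ multiplies the mean square of a tangent vector by at most $m_j$, defined as follows.
\begin{itemize}
\item $m_j=1/2$ if the session is \emph{complete}, meaning that all of $[0,1]$ is crossed with $\kappa=1$.
\item $m_j=1$ if $\kappa=0$ at all times of the session at which $\tau\in[0,1]$.
\item $m_j=K$ otherwise, in which case we call the session \emph{faulty}.
\end{itemize}
By Gr\"onwall's inequality, $K\ge1$ can be chosen independently of $\eta$. It also bounds the effect of any part of a session.

Every session after the first starts with $h(\xi)=0$. The time interval during which the drift would keep $\tau$ in $[0,1]$ is determined at that moment, and has length $O(\eta)$. In a faulty session, $h(\xi)$ must visit $[1/2-\eta,1/2]$ during this interval. Brownian motion started on the equator has a density on $\{h\ge1/4\}$ that is bounded uniformly in time. Its displacement over a time $O(\eta)$ tends to zero in probability. Hence the conditional probability of a faulty session is at most some $\epsilon(\eta)$, with $\epsilon(\eta)\to0$ as $\eta\to0$.

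On the other hand, given the past up to the end of a session, the next session is complete with probability at least some $p_0>0$ that is independent of small $\eta$. To see this, recall that $\zeta$ diffuses elliptically while $h(\xi)<-1/2$. With probability bounded below, the next session therefore starts with $-2\beta<h(\zeta)<-\beta$. The crossing then takes place between times $1$ and $3$ of that session. With probability bounded below, $h(\xi)$ stays above $-1/2$ until time $1$ and above $1/2$ between times $1$ and $3$.

\emph{Decay.} Fix $\eta$ so small that $\varrho=1-p_0/2+K\epsilon(\eta)<1$. Successive conditioning gives $\E\prod_{j\le l}m_j\le K\varrho^{\,l-1}$ for $l\ge1$.

Let $N_T$ be the number of sessions that have ended by time $T$. For any $L\ge1$, the mean-square factor at time $T$ is at most
\[
K\,\E\prod_{j\le N_T}m_j\ \le\ K^L\,\mathbf P(N_T<L)+K^2\sum_{l\ge L}\varrho^{\,l-1}.
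\]
Choose first $L$ and then $T$ large. The right side is then below $1/2$, uniformly in the initial state. The observation about triangular systems finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By Lemmas~\ref{lem:program} and~\ref{lem:clock}, the manifold $X=S^3\times S^3\times M\times S^{30}$ has an invariant contracting generator. It has dimension $43$, and $G$ acts freely on it. Apply Lemma~\ref{lem:embed}.
\end{proof}

\section{Proofs of the lower bounds}

In this section we take $Z_i=I$.

\subsection{The topological obstruction}\label{sec:top}

We prove Theorem~\ref{thm:top}. If $X$ is disconnected, take a single edge and minimize the cost with its endpoints in two fixed, different components. This gives a spurious local minimum. So suppose that $X$ is connected and that $\pi_k(X)\ne0$ for some $k\in\{1,2\}$.

\emph{A local minimum for a larger exponent.} Fix $q>2$. Consider the grid graph of integer points on the boundary of $[0,m]^{k+1}$, with the $C^2$ energy
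\[
\mathcal E_q(x)=\sum_{\{i,j\}}\norm{x_i-x_j}^q .
\]
If $\mathcal E_q(x)<\delta^q$ for a small $\delta$ depending on $X$, then all edges are shorter than $\delta$. Multilinear interpolation followed by nearest-point projection then defines a map $S^k\to X$ that depends continuously on $x$. Its homotopy class is locally constant on this sublevel set.

Sampling a Lipschitz map that is not null-homotopic gives a configuration of energy $O(m^{k-q})$. For large $m$, this configuration lies in the sublevel set and represents the same class. Minimizing $\mathcal E_q$ within that class gives a nonconstant local minimum $\hat x$.

\emph{Returning to least squares.} Put $z_{ij}=\hat x_i-\hat x_j$ and $w_{ij}=\norm{z_{ij}}^{q-2}$. Edges with $z_{ij}=0$ contribute nothing to the first two derivatives of $\mathcal E_q$. Discard them, and keep one connected component that still has an edge.

Move each $\hat x_i$ along a geodesic with initial velocity $v_i$, and let dots denote derivatives of the differences. Summing over unordered edges, define
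\[
A=\sum w_{ij}\norm{\dot z_{ij}}^2,\quad
B=\sum w_{ij}\ip{z_{ij}}{\ddot z_{ij}},\quad
S=\sum w_{ij}\norm{z_{ij}}^2\big(\norm{v_i}^2+\norm{v_j}^2\big).
\]
Local minimality gives $\sum w_{ij}\ip{z_{ij}}{\dot z_{ij}}=0$. By the Cauchy--Schwarz inequality, it also gives $(q-1)A+B\ge0$.

The acceleration of a geodesic is normal to $X$, and the normal component of $z_{ij}$ at either endpoint is $O(\norm{z_{ij}}^2)$. Hence $|B|\le KS$, with $K$ depending only on $X$. Therefore
\[
A+B\ge\frac{q-2}{q-1}B\ge-\epsilon S,\qquad\text{where }\epsilon=(q-2)K .
\]

List every edge in both directions, and introduce the errors
\[
\Delta_{ij}(y)=-\epsilon\norm{y-\hat x_j}^2z_{ij}.
\]
They vanish at $\hat x_j$ together with their first derivatives, so $\hat x$ is critical for \eqref{eq:ls}. Half of the second derivative of \eqref{eq:ls} equals $2(A+B)+2\epsilon S$, which is nonnegative. Thus $\hat x$ is a second-order critical point.

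Since $\norm{\Delta_{ij}}_{C^2}\le C\epsilon\norm{z_{ij}}$, inequality \eqref{eq:robust} would imply $1\le C'\epsilon^2$. This fails for $q$ close to $2$. So a robust relaxation has $\pi_1=\pi_2=0$.

\emph{The overhead.} The quotient $X/G$ is a closed manifold whose dimension is the overhead. For connected $G$, the homotopy sequence of the bundle shows that $X/G$ is simply connected and that $\pi_2(X/G)\cong\pi_1(G)$. By the Hurewicz theorem, $H_2(X/G;\mathbf Z)\cong\pi_1(G)$.

For $\Ug(r)$ this group is $\mathbf Z$, so the dimension is at least $2$. For $\SO(r)$ with $r\ge3$, it is $\mathbf Z/2$. By Poincar\'e duality, a closed simply connected manifold of dimension at most $4$ has torsion-free $H_2$. So the dimension is at least $5$. Finally, a robust relaxation of $\Og(r)$ is also one of $\SO(r)$.\qed

\subsection{The unweighted cost}

We prove Theorem~\ref{thm:unweighted}. Let $k\le r/4$ be the overhead. After multiplying $X$ on the right by an orthogonal matrix, we may assume that $Y_0=[I_r,0]\in X$. The tangent space at $Y_0$ consists of the matrices $[A,B]$ with $A$ skew-symmetric and $B$ in some $k$-dimensional space $T$.

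Let $B_1,\dots,B_k$ be an orthonormal basis of $T$. The matrix $\Sigma=\sum_lB_lB_l^\top$ has trace $k$. Hence some orthogonal projection $P$ of rank two satisfies $\tr(P\Sigma)\le2k/r\le1/2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:half}
\norm{PB}^2\le\tfrac12\norm B^2\qquad\text{for all $B$ in the complexification of }T .
\end{equation}

Let $J$ be skew-symmetric with $J^2=-P$. Put $\theta=2\pi/5$ and $R=e^{\theta J}$. Then $R=Q+J\sin\theta$, where $Q=I-(1-\cos\theta)P$. On the cycle of length five, take $Y_j=R^jY_0\in X$.

Half of the Euclidean gradient at vertex $j$ is $2(I-Q)Y_j$. This is normal to $\St(r,p)$, so the configuration is critical. Tangent vectors have the form $R^jv_j$ with $v_j\in T_{Y_0}X$. On them, half of the Hessian equals
\[
\sum_j\Big(\norm{Rv_{j+1}-v_j}^2-2\ip{v_j}{(I-Q)v_j}\Big)=2\sum_j\Big(\ip{v_j}{Qv_j}-\ip{v_j}{Rv_{j+1}}\Big).
\]

Take the discrete Fourier transform in $j$. Up to a positive factor, a mode with frequency $\omega$ and complex amplitude $v$ contributes at least
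\[
(1-\cos\omega)\tr(v^*Qv)-\sin\theta\,|\sin\omega|\,|\tr(v^*Jv)| .
\]
This vanishes for $\omega=0$. The other frequencies satisfy $\theta\le|\omega|<\pi$. Since $\sin\theta/\tan(\theta/2)=1+\cos\theta$, it suffices to prove
\begin{equation}\label{eq:mode}
\tr(v^*Qv)\ge(1+\cos\theta)\,|\tr(v^*Jv)| .
\end{equation}

Split $v=[\alpha J,0]+[A',B]$ with $PA'P=0$. The two parts occupy different blocks, so neither form has cross terms. The first part satisfies \eqref{eq:mode} because $\tr(J^\top JJ)=0$ and $\cos\theta>0$.

For the second part $v'$, skew-symmetry of $A'$ and \eqref{eq:half} give $\norm{Pv'}^2\le\frac12\norm{v'}^2$. Therefore
\[
\tr(v'^*Qv')=\norm{v'}^2-(1-\cos\theta)\norm{Pv'}^2\ge(1+\cos\theta)\norm{Pv'}^2\ge(1+\cos\theta)|\tr(v'^*Jv')| .
\]
This proves \eqref{eq:mode}. The configuration is thus a second-order critical point that is not synchronized.\qed

\end{document}
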